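# A short proof of local convergence for a family of third order methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Argyros and Khattri for the third order family of Kou, Li and Wang in a Banach space. The hypotheses are theirs: the first Fréchet derivative is bounded, Lipschitz, and invertible at the solution, and the parameter and the radius satisfy explicit inequalities. Both substeps are treated as perturbations of the same Newton step, so one inequality yields both error bounds. The convergence ball and the bounds are unchanged, and the strict decrease of the error, valid until the solution is reached, is sharpened to an explicit contraction.

**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 49M15

**Key Words:** Third order methods, inexact Newton step, Banach space, local convergence, convergence ball.

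## 1. Introduction

Let $\mathbf X$ and $\mathbf Y$ be Banach spaces, let $\mathbf D\subset\mathbf X$ be convex, and let $\mathcal F:\mathbf D\to\mathbf Y$ be Fréchet differentiable. This note concerns the iterative approximation of a solution $x^\star$ of

$$\mathcal F(x)=0. \tag{1.1}$$

A semilocal theorem for an iterative method draws its conclusions from data at the starting point. A local theorem uses data at $x^\star$ to produce a ball of admissible starting points.

For scalar equations, Kou, Li and Wang [8] proposed the family

$$\left.\begin{aligned}
y_n&=x_n-\theta\,\mathcal F'(x_n)^{-1}\mathcal F(x_n),\\
x_{n+1}&=x_n-\frac{\theta^2+\theta-1}{\theta^2}\,\mathcal F'(x_n)^{-1}\mathcal F(x_n)-\frac1{\theta^2}\,\mathcal F'(x_n)^{-1}\mathcal F(y_n),
\end{aligned}\right\}\tag{1.2}$$

where $n=0,1,2,\dots$ and $\theta\in\mathbb R\setminus\{0\}$. It has order three for sufficiently smooth $\mathcal F$. Its semilocal convergence in Banach spaces was studied by Chun, Stănică and Neta [5], and later by Argyros, George and Magreñán [2]. Argyros and Khattri [3, Theorem 1] obtained a convergence ball and error bounds from hypotheses on $\mathcal F'$ alone. Related local results appear in [1] for methods with frozen derivatives, and in [9] for the case $\theta=1$ under other Lipschitz conditions. We know of no proof of the theorem of [3] besides the original one.

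That proof derives and estimates four integral representations of the error: one for each substep, first for $n=0$ and then for general $n$. We replace them by a single inequality for the point

$$x-\mathcal F'(x)^{-1}\big(\mathcal F(x)+w\big),$$

where $w$ is arbitrary. The two substeps are two choices of $w$. All scalar estimates are made once, at the radius $r$, where the polynomial condition of [3] says that a certain constant $q$ is less than $1$. This gives convergence at once. In [3] convergence is inferred from the strict decrease of the errors, which by itself does not force them to tend to zero.

The tools are classical. Perturbed Newton steps go back at least to Dembo, Eisenstat and Steihaug [6]; see also Cătinaş [4]. The error decomposition behind our inequality, and the use of a uniform contraction factor, can be found in Ferreira and Gonçalves [7, Lemma 13 and Theorem 4]. Our contribution is to reduce the whole theorem of [3] to one such step. No result of these papers is assumed. We use only the fundamental theorem of calculus and the Neumann series: a bounded operator $A$ on a Banach space with $\|I-A\|<1$ is invertible, and $\|A^{-1}\|\le(1-\|I-A\|)^{-1}$.

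Section 2 contains the theorem and its proof. Section 3 evaluates the contraction factor in two examples.

## 2. Local Convergence

Write $\mathbf U(x^\star,r)$ for the open ball with center $x^\star$ and radius $r$. The conditions (**C**) of [3] are as follows, with nonnegative constants $\mathcal K,\mathcal K_0,\mathsf L$, a parameter $\theta\neq0$ and a radius $r>0$.

**C₁:** $\mathcal F$ is Fréchet differentiable, $x^\star\in\mathbf D$, $\mathcal F(x^\star)=0$, and $\mathcal F'(x^\star)$ has a bounded inverse.

**C₂:** $\|\mathcal F'(x^\star)^{-1}(\mathcal F'(x)-\mathcal F'(y))\|\le\mathcal K\|x-y\|$ for all $x,y\in\mathbf D$.

**C₃:** $\|\mathcal F'(x^\star)^{-1}(\mathcal F'(x)-\mathcal F'(x^\star))\|\le\mathcal K_0\|x-x^\star\|$ for all $x\in\mathbf D$.

**C₄:** $\|\mathcal F'(x^\star)^{-1}\mathcal F'(x)\|\le\mathsf L$ for all $x\in\mathbf D$.

**C₅:** $\mathsf L|1-\theta|<1$.

**C₆:** $(\mathcal K_0+\mathcal K/2)\,r\le1-\mathsf L|1-\theta|$ and $f_\theta(r)>0$, where

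$$f_\theta(t)=\mathcal K_0\Big(\mathcal K_0+\frac{\mathcal K}2\Big)t^2-\Big(2\mathcal K_0-\mathcal K_0\mathsf L\frac{|\theta-1|}{\theta^2}+\frac{\mathcal K}2+\frac{\mathcal K\mathsf L}{2\theta^2}\Big)t+1-\mathsf L\frac{|\theta-1|}{\theta^2}-\frac{\mathsf L^2}{\theta^2}|1-\theta|.$$

**C₇:** $\mathbf U(x^\star,r)\subset\mathbf D$.

As in [3], for a given starting point $x_0$ let $\overline{\mathcal K_0}\in[0,\mathcal K]$ be any constant such that

**C₂′:** $\|\mathcal F'(x^\star)^{-1}(\mathcal F'(x)-\mathcal F'(x_0))\|\le\overline{\mathcal K_0}\|x-x_0\|$ for all $x\in\mathbf D$.

By C₂, the choice $\overline{\mathcal K_0}=\mathcal K$ is always allowed. Put $\overline{\mathcal K}=\overline{\mathcal K_0}$ for $n=0$ and $\overline{\mathcal K}=\mathcal K$ for $n>0$.

**Theorem 1.** *Assume the conditions* (**C**). *Then $\mathcal K_0r<1$, and*

$$q:=1-\frac{f_\theta(r)}{(1-\mathcal K_0r)^2}$$

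*lies in $[0,1)$. For every $x_0\in\mathbf U(x^\star,r)$, the iterates $x_n,y_n$ of* (1.2) *are well defined and lie in $\mathbf U(x^\star,r)$, and $x_n\to x^\star$. With $t_n=\|x_n-x^\star\|$, we have for all $n\ge0$*

$$\|y_n-x^\star\|\le\frac{1}{1-\mathcal K_0t_n}\Big[\frac{\overline{\mathcal K}}2t_n+\mathsf L|1-\theta|\Big]t_n\le t_n<r \tag{2.1}$$

*and*

$$\|x_{n+1}-x^\star\|\le\frac1{1-\mathcal K_0t_n}\Big[\frac{\overline{\mathcal K}}2t_n^2+\frac{|\theta-1|}{\theta^2}\mathsf L\,t_n+\frac{\mathsf L}{\theta^2}\|y_n-x^\star\|\Big]\le q\,t_n. \tag{2.2}$$

*In particular, the middle term of* (2.2) *is strictly less than $t_n$ whenever $x_n\ne x^\star$.*

*Proof.* Replacing $\mathcal F$ by $u\mapsto\mathcal F'(x^\star)^{-1}\mathcal F(x^\star+u)$ translates the iterates and preserves the constants. So assume $x^\star=0$ and $\mathcal F'(0)=I$.

Put $a=\mathsf L|1-\theta|$, $b=\mathcal Kr/2+a$ and $d=1-\mathcal K_0r$. On multiplying out, C₆ reads

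$$b\le d,\qquad f_\theta(r)=d\Big(d-\frac{\mathcal Kr}2-\frac a{\theta^2}\Big)-\frac{\mathsf Lb}{\theta^2}>0 .$$

Here $d\ge b\ge0$, and the second inequality excludes $d=0$. Dividing the two relations by $d$ and $d^2$ respectively gives

$$p:=\frac bd\le1,\qquad 0\le\frac1d\Big(\frac{\mathcal Kr}2+\frac{a+\mathsf Lp}{\theta^2}\Big)=q<1. \tag{2.3}$$

Suppose that $x=x_n$ is defined and $t=\|x\|<r$, and let $A=\mathcal F'(x)$. By C₃ we have $\|I-A\|\le\mathcal K_0t<1$, so $A$ is invertible and $\|A^{-1}\|\le(1-\mathcal K_0t)^{-1}$. For $\|z\|<r$ we have $\mathcal F(z)=\int_0^1\mathcal F'(\tau z)z\,d\tau$. Hence C₄ and C₂ (or C₂′ if $n=0$) give

$$\|\mathcal F(z)\|\le\mathsf L\|z\|,\qquad\|Ax-\mathcal F(x)\|\le\int_0^1\overline{\mathcal K}(1-\tau)t^2\,d\tau=\frac{\overline{\mathcal K}}2t^2 .$$

Therefore, for every $w$,

$$\big\|x-A^{-1}(\mathcal F(x)+w)\big\|=\big\|A^{-1}(Ax-\mathcal F(x)-w)\big\|\le\frac{\overline{\mathcal K}t^2/2+\|w\|}{1-\mathcal K_0t}. \tag{2.4}$$

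The point on the left is $y_n$ when $w=w_1:=(\theta-1)\mathcal F(x)$. Since $\|w_1\|\le at$, this gives the first bound in (2.1). That bound is at most $pt\le t$, because $\overline{\mathcal K}t\le\mathcal Kr$ and $1-\mathcal K_0t\ge d$. In particular $\mathcal F(y_n)$ is defined.

The point on the left is $x_{n+1}$ when $w=w_2:=(w_1+\mathcal F(y_n))/\theta^2$. Since $\|w_2\|\le(at+\mathsf L\|y_n\|)/\theta^2$, this gives the first bound in (2.2). By the same two inequalities, together with $\|y_n\|\le pt$ and (2.3), that bound is at most $qt$.

Thus $\|x_{n+1}\|\le q\|x_n\|<r$. By induction all iterates are defined, and $\|x_n\|\le q^n\|x_0\|\to0$. $\square$

**Remark 2.**

(1) In [3] the last inequality of (2.2) is printed as "$<t_n$" for all $n$. This must be read with the proviso $x_n\neq x^\star$, even when $x_0\ne x^\star$. Indeed, take $\mathcal F(x)=x$ on $\mathbb R$, with $\mathcal K=\mathcal K_0=\mathsf L=\theta=1$ and $r=1/4$. Then (**C**) holds, with $f_1(r)=11/32$. But $x_1=x^\star$, so the printed inequality reads $0<0$ at $n=1$. Apart from this necessary proviso, Theorem 1 contains every assertion of [3, Theorem 1].

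(2) Given C₅, some $r>0$ satisfies C₆ if and only if
$$\mathsf L(1+\mathsf L)|1-\theta|<\theta^2,$$
that is, $f_\theta(0)>0$. Sufficiency follows by taking $r$ small. For necessity, (2.3) together with $d\le1$ and $p\ge a$ gives $1>q\ge(1+\mathsf L)a/\theta^2$. Consequently the case $f_\theta(0)<0$, considered in [3, Remark 2(2)], admits no radius.

(3) Inequality (2.4) also shows that, under (**C**), the convergence is at least quadratic. In the notation of the proof, $A(y_n-x)=-\theta\mathcal F(x)$, so
$$\theta^2w_2=\mathcal F(y_n)-\mathcal F(x)-A(y_n-x).$$
By C₂, this Taylor remainder has norm at most $\frac{\mathcal K}2\|y_n-x\|^2\le\frac{\mathcal K}2(\theta\mathsf Lt/d)^2$. Hence
$$t_{n+1}\le\frac{\mathcal K}{2d}\Big(1+\frac{\mathsf L^2}{d^2}\Big)t_n^2 .$$

## 3. Numerical Examples

Both operators below are taken from [3]. In each case $x^\star=0$ and $\mathcal F'(0)=I$.

**Example 3.** Let $\mathbf X=\mathbf Y=\mathbb R^3$ with the maximum norm, let $\mathbf D$ be the closed unit ball, and let

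$$\mathcal F(u_1,u_2,u_3)=\Big(e^{u_1}-1,\ \frac{e-1}2u_2^2+u_2,\ u_3\Big).$$

Since $\mathcal F'(u)=\operatorname{diag}(e^{u_1},(e-1)u_2+1,1)$, we may take $\mathcal K_0=e-1$ and $\mathcal K=\mathsf L=e$. For $\theta=1$ and $r=0.1$, formula (2.3) gives $p\approx0.1641$ and $q\approx0.7028$. So (**C**) holds, and $\|x_n\|\le0.71^n\|x_0\|$ whenever $\|x_0\|<0.1$.

For the value $\theta=1.2$ used in [3], we have $\mathsf L(1+\mathsf L)|1-\theta|\approx2.02>1.44=\theta^2$. By Remark 2(2), the theorem does not cover that value with these constants.

**Example 4.** Let $\mathbf X=\mathbf Y=C[0,1]$ with the maximum norm, let $\mathbf D=\mathbf U(0,r)$ with $r\le1$, and let

$$\mathcal F(h)(x)=h(x)-5\int_0^1x\,\tau\,h(\tau)^3\,d\tau .$$

Then $\|\mathcal F'(h)-\mathcal F'(g)\|\le7.5\,\|h^2-g^2\|$. With $s=7.5\,r$, we may therefore take $\mathcal K_0=7.5$, $\mathcal K=15$ and $\mathsf L=1+s$. For $\theta=1$ and $s<1$, formula (2.3) becomes

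$$p=\frac s{1-s},\qquad q=\frac{2s}{(1-s)^2}.$$

So C₆ holds exactly when $s<2-\sqrt3$, that is, when $r<(2-\sqrt3)/7.5\approx0.0357266$. This is the radius reported numerically in [3].
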